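# The Price of Filling the Servers: Multiserver-job Scheduling without Divisibility

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiserver-job system with $k$ servers and load $1-\varepsilon$, ServerFilling-SRPT holds $O(k\ln(1/\varepsilon))$ more jobs on average than resource-pooled SRPT. It relies on server needs that divide $k$. We determine what it costs to keep the servers full when needs have no such arithmetic structure.

We consider preemptible jobs with known durations. Each need is rounded from a random fraction of the machine, bounded away from 0 and 1. We assume a bounded duration-weighted need density, atomless unrounded sizes, and a robust form of perfect packability. Let $m$ be the largest integer such that the workload packs perfectly with at least $m$ jobs always in service. For large $k$ and high load, we prove that the best achievable gap to pooled SRPT has order
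$$\min\left\{k^{1/(m-1)},\ \varepsilon^{-1/(m-1)}+H^{1/m}\right\},$$
where $H$ is the sensitivity of pooled SRPT to a loss of speed. The lower bound covers every policy. The upper bound carries an additional $O(\ln(1/\varepsilon))$ and is achieved by a new policy, FrameFilling-SRPT.

For continuous needs and $m\ge3$, it follows that pooled SRPT can be matched in heavy traffic if sizes have a finite moment of order $2+1/(m-2)$. No smaller exponent suffices.

## 1 Introduction

### 1.1 Filling the servers

In the multiserver-job (MSJ) model, each job holds a fixed number of servers, its *server need*, whenever it runs. A scheduler that wants low mean response time must favor small jobs while leaving almost no capacity idle.

Grosof, Scully, Harchol-Balter and Scheller-Wolf [1] showed how to do both when every need divides $k$. In that setting, any $k$ jobs contain a subset that occupies all the servers. Their ServerFilling-SRPT and DivisorFilling-SRPT policies look for such a subset among the smallest jobs.

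Their benchmark is SRPT-1, a single server with the combined capacity of all $k$ servers, running Shortest Remaining Processing Time. At high load their policies hold $O(k\ln(1/\varepsilon))$ more jobs than SRPT-1. The ratio of mean response times tends to 1 if the size distribution satisfies $E[S^2(\log S)^+]<\infty$.

Real needs can be far less tidy. Yao, Kowalik and Grosof [5] count over 500,000 distinct CPU requirements among the first million jobs of Google's Borg trace.

### 1.2 The challenge of smoothly distributed needs

Suppose each job needs between 10% and 50% of a large machine. If $k$ and all needs are powers of two, we can merge the servers into eight groups. The gap in [1] is then $O(\ln(1/\varepsilon))$, however large $k$ is.

Now suppose the needs are uniform on that range. This workload can still be packed with essentially no waste. But a handful of jobs will rarely contain a good fit, so the scheduler must keep small jobs waiting in order to have combinations to choose from. Waiting small jobs are exactly what SRPT tries to avoid. This raises the question:

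> *How many jobs must wait for the servers to be kept full, and when does this cost rule out matching pooled SRPT?*

### 1.3 The optimal gap and FrameFilling-SRPT

For the workloads we study, the answer is governed by an integer $m$, the *order* of the workload. It is the largest number of jobs that can be kept in service at all times without waste. In the uniform example, $10/3$ jobs are in service on average at full load, and $m=3$.

Here is the intuition. With $n$ jobs waiting, an arrival belongs to about $n^{m-1}$ sets of $m$ jobs. The best of these sets leaves a fraction of about $n^{-(m-1)}$ of the machine idle. Three scales result:

- Stability requires the idle fraction to be below $\varepsilon$, so $n\gtrsim\varepsilon^{-1/(m-1)}$.
- The lost capacity costs about $Hn^{-(m-1)}$ further jobs. Balancing this against $n$ gives $n\approx H^{1/m}$.
- Once $n\approx k^{1/(m-1)}$, exact fits appear and no capacity is lost.

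We prove that this picture is correct, under the smoothness and robustness assumptions of Section 3. In the uniform example with independent bounded durations, the optimal gap has order $\min\{\sqrt k,\varepsilon^{-2/3}\}$, up to an additive logarithm. In the same example with continuous needs and unbounded durations, the moment that guarantees matching SRPT-1 is the third.

### 1.4 Comparison with other policies

| Policy | Server needs | Sizes | Guarantee |
|---|---|---|---|
| ServerFilling-SRPT, DivisorFilling-SRPT [1] | Divisors of $k$ | Finite mean | Gap $O(k\ln(1/\varepsilon))$ |
| Smallest Equalizing Bucket [4] | Fixed finite set, complete resource pooling | Bounded, independent of class after scaling | Heavy-traffic optimal |
| Discretized MaxWeight [5] | Lipschitz density | Exponential durations | Throughput optimal |
| **FrameFilling-SRPT** | Smooth, of robust order $m$; large or infinite $k$ | Finite mean, atomless before rounding | Gap optimal up to a constant factor plus $O(\ln(1/\varepsilon))$ |

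### 1.5 Summary of contributions and outline

- Section 3 defines the order of a workload and the FrameFilling-SRPT policy.
- Section 4 proves the lower and upper bounds on the gap.
- Section 5 derives the sharp moment condition for continuous needs.
- Appendix A verifies the packing assumption for two families of workloads.

## 2 Prior work

### 2.1 Single-server-job models

Comparison with a pooled server gives heavy-traffic optimality of SRPT and Gittins in the M/G/$k$ [2, 3]. We use two tools from [3], in the form given in [1]: the WINE identity and the work decomposition law. Wang and Grosof [6] use WINE to prove lower bounds for all M/G/$k$ policies. Packing plays no role in that model.

### 2.2 Multiserver-job model

Xie, Scully, Righter and Grosof [4] recently proved heavy-traffic optimality in the generalized switch, which includes MSJ systems without divisibility. Their set of job classes stays fixed as the load grows. Yao, Kowalik and Grosof [5] allow continuous needs and prove throughput optimality. Hong and Wang [7] obtain order-sharp waiting times in a many-server regime.

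To our knowledge, no earlier work bounds the optimal gap to SRPT-1 for finely spread needs, or shows that this gap can be polynomial in $1/\varepsilon$.

### 2.3 Stochastic bin packing

Our tilings are the standard description of perfectly packable distributions [8, 9], with an added lower bound on the number of items per bin. Bandwidth-packing queues, which have unit durations, are studied in [10, 11]. Counting subsets to limit the quality of a fit is familiar from random number partitioning [12]. A related tradeoff between pool size and match quality occurs in dynamic spatial matching [13].

Our policy borrows two ideas from switch scheduling: emulating an idealized system [14] and batching in frames [15]. Passing from approximate to exact packing is in the spirit of the absorption method [16].

## 3 Setting

### 3.1 Multiserver-job model

Jobs arrive as a Poisson process of rate $\lambda$, with i.i.d. marks $(X,D)$. The requested fraction $X$ lies in $[a,b]$, where $0<a<b<1$. The duration $D>0$ has finite mean and may depend on $X$.

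On $k$ servers, a job needs $\lceil kX\rceil$ servers and has size $S=D\lceil kX\rceil/k$. We also allow $k=\infty$, in which case it occupies the fraction $X$ and $S=XD$. At most $J=\lfloor1/a\rfloor$ jobs can run at once. The load is $\rho=\lambda E[S]=1-\varepsilon$.

Policies may preempt at no cost, randomize, and observe the marks of all jobs that have arrived. They cannot see the future. As in [1], we work in steady state. We write $T$ for response time and $N$ for the number of jobs present. The infimum of $E[T]$ over all policies is $E[T^{OPT}]$.

**The smooth setting.** Throughout, we assume that $XD$ has no atoms and that
$$f(x)\,dx=\frac{E[D;\,X\in dx]}{E[XD]}$$
defines a bounded density $f$. Both hold if $X$ has a bounded density and is independent of $D$. The function $f$ describes the needs of the jobs in service at full load. It satisfies $\int xf(x)\,dx=1$, and $\bar m=\int f$ is the mean number of such jobs.

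Positive constants $c,C$ depend only on the law of $(X,D)$ and may change from line to line. "For large $k$ and high load" means for all $k_0\le k\le\infty$ and $0<\varepsilon\le\varepsilon_0$, where $k_0$ and $\varepsilon_0$ are constants of the same kind. Note that $\lambda E[XD]\le1$, and that $\lambda E[XD]\to1$ as $k\to\infty$ and $\varepsilon\to0$.

### 3.2 Relevant work and the pooled system

Let $W_r$ be the total remaining size of the jobs whose remaining size is at most $r$. Let $B_r$ be the fraction of servers working on those jobs, and $B$ the fraction that is busy. Put
$$\rho^A_r=\lambda E[S;S\le r],\qquad \rho^R_r=\lambda rP(S>r),\qquad w_r=\frac{\lambda E[\min(S,r)^2]}{2(1-\rho^A_r)}.$$
Then $E[B_r]=\rho_r^A+\rho_r^R$, and $w_r$ is the mean of $W_r$ under SRPT-1.

For any policy with $E[N]<\infty$, WINE and work decomposition [1, Section 4.3 and Appendix A] give
$$E[N]=\int_0^\infty\frac{E[W_r]}{r^2}\,dr,\qquad E[W_r]-w_r\ge\frac{E[(1-B_r)W_r]}{1-\rho^A_r}\ge0.\tag{1}$$
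Define
$$N^*=\int_0^\infty\frac{w_r}{r^2}\,dr,\qquad H=\int_0^\infty\frac{w_r}{r^2(1-\rho^A_r)}\,dr.$$
Here $N^*$ is the mean number of jobs under SRPT-1, and $H$ is the rate at which that mean grows as the pooled server is slowed down. Since $\int_0^\infty\min(s,r)^2/(2r^2)\,dr=s$, we have $N^*\le1/\varepsilon$ and $H\le N^*/\varepsilon$.

The *gap* of a policy $\pi$ is
$$\Gamma^\pi=E[N^\pi]-N^*=\lambda\left(E[T^\pi]-E[T^{SRPT\text{-}1}]\right).$$
We will compare it with
$$G=\min\left\{k^{1/(m-1)},\ \varepsilon^{-1/(m-1)}+H^{1/m}\right\}.$$

### 3.3 The order of a workload

**Definition 3.1.** An *$(n,h)$-tiling* is a finite measure on tuples $(y_1,\dots,y_\ell)$ with $\ell\ge n$, entries in $[a,b]$, and sum $h$. Its *usage* is the measure that assigns to a set $I$ the integral of $\#\{i:y_i\in I\}$.

A tiling describes a schedule for a machine of width $h$ that wastes nothing and always runs at least $n$ jobs.

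**Definition 3.2.** The workload has *robust order* $m\ge2$ if:

1. $f$ is the usage of an $(m,1)$-tiling, but of no $(m+1,1)$-tiling.
2. There is $\eta\in(0,1]$ such that, for every $x\in[a,b]$, $f$ is the combined usage of an $(m,1)$-tiling and an $(m,1-x)$-tiling, the latter of total mass $\eta$.

Condition 2 says that the workload can also be packed around one additional job of any need, running a small fraction of the time.

A tiling with $h=1$ and usage $f$ has total mass 1 and mean tuple length $\bar m$. Hence no $(m+1,1)$-tiling has usage $f$ when $\bar m<m+1$.

**Proposition 3.3.** Suppose $m<\bar m<m+1$ for an integer $m\ge2$, and $b+ma<1<a+mb$. The workload has robust order $m$ if either of the following holds:

- **(a)** $\displaystyle\inf_{[a,b]}\frac f{\bar m}>\frac3{m(b-a)}+\frac4{m(m+1)(b-a)^2}$.
- **(b)** $f$ is constant on $[a,b]$, $a+(m-1)b>1$, and $b-a>\dfrac2{m(m+1)}$.

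*Proof deferred to Appendix A.*

Part (b) covers the example of Section 1.2, with $m=3$.

Part (a) shows that the assumption is typical when jobs are small relative to the machine. Take any $f$ bounded below on $[a,b]$ and replace $X$ by $X/t$. As $t\to\infty$, the left side of (a) diverges while the right side stays bounded. The inequalities $b+ma<1<a+mb$ also hold eventually. So the workload has robust order $\lfloor\bar m\rfloor$ for every large $t$ at which $\bar m$ is not an integer.

### 3.4 FrameFilling-SRPT

Assume robust order $m$. The policy's parameters depend on $k$, the load and the law of $(X,D)$.

**Short jobs.** Let $\theta=\eta/(60J^2)$. Choose $s_0$ with $E[D;XD>s_0]=\theta E[XD]/2$. A job is *short* if $S\le s_0$, and *long* otherwise.

**Resolution.** Let $\delta^*=\min\{\varepsilon,H^{-(m-1)/m}\}/(4(J+1))$.

- If $\delta^*\le1/k$, set $\delta=1/k$ and $\omega=0$.
- Otherwise, let $\delta$ be the largest multiple of $1/k$ not exceeding $\delta^*$, with $\delta=\delta^*$ when $k=\infty$. Set $\omega=(J+1)\delta$.

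The parameter $\omega$ is the idle fraction that the policy tolerates. In both cases,
$$\omega\le\varepsilon/4,\qquad \omega H\le\delta^{-1/(m-1)}\le CG.\tag{2}$$

**Frames.** Divide time into frames of length $L=C_2(\delta^{-1/(m-1)}+\ln(1/\varepsilon))$, where $C_2$ is a large constant. Give the frames an independent uniform offset, so that the system is stationary.

FrameFilling-SRPT (FFS) operates as follows.

1. Simulate a *virtual* pooled SRPT server of speed $\gamma=(1-\omega)(1-\varepsilon^2)$, fed by the real arrivals.
2. At the end of each frame, release a *packet*. It contains the entire duration of each short job that arrived in the frame. For each long job, it contains the service time corresponding to the work that the virtual server did on that job in the frame.
3. Execute the packets in order on the real servers, each by a preemptive schedule of minimum length.

Step 3 is a linear program with one variable for each feasible set of the packet's jobs.

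## 4 The Optimal Gap to Pooled SRPT

### 4.1 Summary of results and proofs

**Theorem 4.1 (Lower bound).** In the smooth setting, let $m\ge2$ be an integer such that $f$ is the usage of no $(m+1,1)$-tiling. For large $k$ and high load, every policy $\pi$ satisfies
$$\Gamma^\pi\ge cG.$$

This theorem needs no packability assumption. It applies to every smooth workload, with $m=\max\{2,\lfloor\bar m\rfloor\}$.

**Theorem 4.2 (Upper bound).** In the smooth setting, suppose the workload has robust order $m$. For large $k$ and high load,
$$\Gamma^{FFS}\le C\left(G+\ln\frac1\varepsilon\right).$$

Under robust order $m$, the optimal gap is therefore $\Theta(G)$ whenever, in addition, $k\ge\ln^{m-1}(1/\varepsilon)$.

Section 4.3 proves Theorem 4.1. Sections 4.4 and 4.5 prove Theorem 4.2.

### 4.2 Proof technique

The analysis in [1] rests on *relevant work efficiency*: any $k$ relevant jobs keep every server busy with relevant work. No deterministic property of this kind is available here, because arbitrarily many jobs can fail to contain a good fit.

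Randomness supplies good fits, but using it is delicate. The jobs that a scheduler leaves behind are no longer a random sample.

For the lower bound, we charge each good fit to its most recently arrived member. That job's marks are independent of whichever jobs the policy had chosen to keep.

For the upper bound, we leave no short job behind. We show that a large enough random batch can be served to completion using only good fits, together with *any* small amount of other work. The long jobs chosen by SRPT are that other work.

### 4.3 Proof of the lower bound

We may assume $E[N]<\infty$. We first show that frequent idleness is expensive, however the policy times it.

**Lemma 4.3.** If $P(1-B\ge\delta)\ge p$ for some $\delta,p>0$, then $\delta\le\varepsilon/p$ and
$$\Gamma^\pi\ge\frac{p^2\delta}{8}H-2\ln\frac1\varepsilon.$$

*Proof.* The first claim follows from $E[1-B]=\varepsilon$.

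We next show that $W_r$ is rarely much smaller than $w_r$. Fix $x\ge0$, put $y=x+r$, and apply rate conservation to $\frac12((y-W_r)^+)^2$. This quantity changes in three ways:

- Service increases it at rate $B_r(y-W_r)^+\ge(y-W_r)^+-y(1-B_r)$.
- An arrival of size $s\le r$ changes it by at least $-s(y-W_r)^++\frac12s^2\mathbf 1\{W_r\le x\}$.
- A job whose remaining size falls to $r$ changes it by at least $-ry$. This happens at rate $\lambda P(S>r)$.

Using $E[1-B_r]=1-\rho^A_r-\rho^R_r$, we obtain
$$0\ge(1-\rho^A_r)E[(y-W_r)^+]-y(1-\rho^A_r)+\tfrac\lambda2E[S^2;S\le r]\,P(W_r\le x).$$
Drop the first term. Since $\lambda r^2P(S>r)=r\rho_r^R\le r(1-\rho^A_r)$, it follows that
$$w_rP(W_r\le x)\le x+2r.$$

Let $\mathcal R=\{r:w_r\ge8r/p\}$. For $r\in\mathcal R$, taking $x=pw_r/4$ gives $P(W_r\le x)\le p/2$. Because $B_r\le B$, we get $E[(1-B_r)W_r]\ge p^2\delta w_r/8$. By (1),
$$\Gamma^\pi\ge\frac{p^2\delta}8\left(H-\frac1\varepsilon\int_{\mathcal R^c}\frac{w_r}{r^2}\,dr\right).\tag{3}$$

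To bound the last integral, define
$$U(r)=\varepsilon+\int_r^\infty\frac{\lambda E[\min(S,s)^2]}{2s^2}\,ds.$$
Then $U(0)=1$, $U(\infty)=\varepsilon$, and $-U'(r)=(1-\rho^A_r)w_r/r^2$. Integrating separately for each value of $S$ gives
$$U(r)\le\varepsilon+\lambda E[S;S>r]+\frac{\lambda E[S^2;S\le r]}{2r}\le(1-\rho^A_r)\left(1+\frac{w_r}r\right).$$
On $\mathcal R^c$ we therefore have $w_r/r^2\le(1+8/p)(-U'/U)$. The integral in (3) is at most $(1+8/p)\ln(1/\varepsilon)$. Using $p\delta\le\varepsilon$ completes the proof. ∎

**Lemma 4.4.** Under the hypotheses of Theorem 4.1, there is a constant $p>0$ such that, for large $k$ and high load, every policy with $E[N]<\infty$ has at most $m$ jobs in service with probability at least $3p$.

*Proof.* Suppose not. Take a sequence of systems with $k\to\infty$ and $\varepsilon\to0$ along which this probability tends to 0.

The tuple of $X$-values in service lies in the compact space $\bigsqcup_{\ell=0}^J[a,b]^\ell$. By Little's law, its distribution has usage $\lambda E[XD]f$. Its sum is at most 1 and has mean $\lambda E[XD]\to1$. Any weak limit point is thus an $(m+1,1)$-tiling with usage $f$, a contradiction. ∎

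*Proof of Theorem 4.1.* Since $XD$ has no atoms, we can choose constants $s_1<s_2$ with $E[D;XD>s_1]<pE[XD]$ and $P(XD>s_2)>0$. Call a job *small* if $S\le s_1$, and let $N_1$ be the number of small jobs present.

For large $k$, the mean number of non-small jobs in service is $\lambda E[D;S>s_1]\le p$. By Lemma 4.4, the event
$$\mathcal E=\{\text{at most }m\text{ jobs are in service, and all are small}\}$$
has probability at least $2p$.

*Step 1: Small jobs count toward the gap.* A job of remaining size $s$ contributes $(1-s/s_2)^+$ to $\int_0^{s_2}W_r\,r^{-2}dr$. Also, $\int_0^{s_2}w_r\,r^{-2}dr\le1/(1-\rho^A_{s_2})\le C$. Restricting the integral of $(E[W_r]-w_r)/r^2$ to $r\le s_2$ gives
$$\Gamma^\pi\ge(1-s_1/s_2)E[N_1]-C.$$
Let $C_0=\max\{\bar m,2\|f\|_\infty\}$. For this proof only, define $\delta\in(0,1)$ by
$$C_0\,\delta^{1/(m-1)}(1+E[N_1])=p.$$
Then
$$\Gamma^\pi\ge c\,\delta^{-1/(m-1)}-C.\tag{4}$$
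If $\delta<1/k$, this proves the theorem for large $k$. Assume from now on that $\delta\ge1/k$.

*Step 2: Good fits are rare.* Call an arriving job *lucky* if, together with some set of at most $m-1$ small jobs already present, it would occupy a fraction of the machine in $(1-\delta,1]$.

There are at most $(1+N_1)^{m-1}$ such sets. Each confines the arriving job's $X$ to an interval of length at most $\delta+1/k\le2\delta$. Poisson arrivals see the stationary state, and their marks are independent of it. By Little's law, the mean number of lucky jobs in service is therefore
$$\lambda E[D;\text{lucky}]\le C_0\,E\left[\min\{1,\delta(1+N_1)^{m-1}\}\right]\le C_0\,\delta^{1/(m-1)}(1+E[N_1])=p.$$
The second inequality uses $\min\{1,z\}\le z^{1/(m-1)}$.

On $\mathcal E\cap\{1-B<\delta\}$, the most recently arrived job in service is lucky. Hence $P(1-B\ge\delta)\ge2p-p=p$.

*Step 3: Combining the two costs.* Averaging (4) with Lemma 4.3 gives
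$$\Gamma^\pi\ge c\left(\delta^{-1/(m-1)}+\delta H\right)-C\ln\frac1\varepsilon.$$
The sum in parentheses is at least $(p/\varepsilon)^{1/(m-1)}$. It is also at least the weighted geometric mean
$$\left(\delta^{-1/(m-1)}\right)^{(m-1)/m}(\delta H)^{1/m}=H^{1/m}.$$
At high load, the logarithm is negligible next to $\varepsilon^{-1/(m-1)}$. Thus $\Gamma^\pi\ge cG$. ∎

### 4.4 A random batch fills the servers

We return to the parameters of Section 3.4. Define $g(x)\,dx=\lambda E[D;S\le s_0,X\in dx]$. For large $k$ and high load, the choice of $s_0$ gives
$$g\le f,\qquad\|f-g\|_1\le\theta,\qquad1-\theta\le\rho^A_{s_0}\le1-a\theta/4.\tag{5}$$

Call a set of jobs *full* if
$$\sum_j\lceil X_j/\delta\rceil=\lfloor1/\delta\rfloor.$$
A full set has at most $J$ jobs. It fits on the machine, because $k\delta$ is an integer or $k=\infty$. It leaves at most a fraction $\omega$ idle. In particular, it leaves nothing idle when $\omega=0$, since then $\delta=1/k$.

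A *demand* is a nonnegative vector of service times indexed by jobs. A demand is *fillable* if it is a nonnegative combination of indicator vectors of full sets. A fillable demand of total work $y$ can be executed in time at most $y/(1-\omega)$.

Let $\Pi$ be the set of short jobs arriving in an interval of length $L$, and let $d$ be their vector of durations. Consider one more job $z\notin\Pi$, with $X_z=x$ and unit vector $e_z$. Define
$$\Delta_x=\min\{\|v\|_1:\ v\ge0,\ d+\eta Le_z-v\text{ is fillable}\}.$$
Define $\Delta_\emptyset$ in the same way, without $z$.

**Lemma 4.5 (Approximate filling).** There is a constant $C_1$ such that, for large $k$ and high load, every $L\ge C_1\delta^{-1/(m-1)}$ and every $x\in[a,b]\cup\{\emptyset\}$ satisfy
$$P(\Delta_x>\eta L/4)\le Ce^{-cL}.$$

*Proof.* We treat $x\in[a,b]$, using the two tilings in condition 2 of Definition 3.2. For $x=\emptyset$, use the single tiling in condition 1 and omit $z$. Split the tilings into *types* $\tau=(\ell,h)$, according to tuple length and sum. The number of types and their masses are bounded uniformly in $x$.

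*Step 1: Smooth the tilings.* Add to each tuple an independent centered Gaussian vector that is exchangeable, has sum zero, and has coordinate variance $\sigma^2$. Sums are unchanged. The combined usage becomes $\bar f$, the convolution of $f$ with the $N(0,\sigma^2)$ density. Fix $\sigma>0$ so that $\|\bar f-f\|_1\le\theta$. Note that $\bar f\ge c$ on $[a,b]$.

Let $\phi_\tau$ be the density of the first $\ell-1$ coordinates of the perturbed type-$\tau$ measure. It is a mixture of translates of a fixed nondegenerate Gaussian density. Hence $\|\phi_\tau\|_\infty$ and $\|\partial_1\phi_\tau\|_1$ are bounded uniformly in $x$.

*Step 2: Move to full sets.* Let $F_\tau\subset\mathbb R^\ell$ be the set of $y$ satisfying the equation that defines a full set, with $x$ included in the sum when $h=1-x$. This set has two useful properties:

- Every line parallel to an axis meets $F_\tau$ in an interval of length $\delta$.
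- Every $y\in F_\tau$ satisfies $|\sum_iy_i-h|\le(J+1)\delta$.

Define the density
$$\mu_\tau(y)=\delta^{-1}\phi_\tau(y_1,\dots,y_{\ell-1})\mathbf 1\{y\in F_\tau\}.$$
Integrating over $y_\ell$ shows that $\mu_\tau$ has the same mass and the same first $\ell-1$ marginals as the perturbed measure.

For the last marginal, integrate over $y_1$. This averages $\phi_\tau$ over points within $(J+1)\delta$ of $y_1=h-\sum_{i\ge2}y_i$. The marginal therefore changes by at most $2(J+1)\delta\|\partial_1\phi_\tau\|_1$ in $L^1$.

For large $k$ and high load, $\delta$ is small. So the combined usage $u$ of the $\mu_\tau$ satisfies $\|u-\bar f\|_1\le\theta$.

*Step 3: Restrict to the available jobs.* Put $\chi=g/\max(g,\bar f)$, which is at most 1 and vanishes outside $[a,b]$. Replace each $\mu_\tau(y)$ by $\mu_\tau(y)\prod_i\chi(y_i)$. The total mass removed is at most
$$\int(1-\chi)u\le\int(\bar f-g)^++\theta\le3\theta.$$
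Let $u'$ be the resulting usage, and let $\eta'$ be the resulting mass of the types with $h=1-x$. Then
$$\|u'-g\|_1+|\eta'-\eta|\le(3J+3)\theta+3\theta\le6J\theta.\tag{6}$$

*Step 4: Build a schedule.* Give each job $j\in\Pi$ the weight
$$q_j=\frac{D_j}{L\max(g,\bar f)(X_j)}\le\frac CL.$$
For each type $\tau$ and each ordered tuple $(j_1,\dots,j_\ell)$ of distinct jobs of $\Pi$, run these jobs for time
$$L\,\mu_\tau(X_{j_1},\dots,X_{j_\ell})\,q_{j_1}\cdots q_{j_\ell}.$$
Run $z$ with them when $h=1-x$. Only full sets are used, so the resulting service vector $R$ is fillable.

Write $R_j=Lq_jY_j$ for $j\in\Pi$, and $R_z=LY_z$. For any nonnegative $\psi$, we have $E\sum_jq_j\psi(X_j)=\int\chi\psi$. The multivariate Mecke formula [19] extends this identity to sums over distinct tuples. It gives $E[Y_z]=\eta'$. It also shows that, conditional on a job $j$, the mean of $Y_j$ is $\bar Y(X_j)$, where $\chi\bar Y=u'$. Consequently,
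$$E\sum_{j\in\Pi}\left|Lq_j\bar Y(X_j)-D_j\right|=L\|u'-g\|_1.\tag{7}$$

*Step 5: Bound the fluctuations.* Both $Y_z$ and $Y_j$, conditional on $j$, are sums of boundedly many terms. Each term is itself a sum over ordered $n$-tuples of distinct other jobs, for some $n\ge m-1$.

Expand the square of one term, and group pairs of tuples by the number $i$ of jobs they share.

- Pairs with $i=0$ contribute exactly the square of the mean.
- If $1\le i<n$, each tuple has a coordinate of its own. Integrating over these two coordinates cancels both factors $\delta^{-1}$. Each shared job brings an extra factor of at most $C/L$. The contribution is at most $C/L$.
- If $i=n$, integrating over one coordinate cancels one factor $\delta^{-1}$. The contribution is at most $C/(\delta L^n)$.

All these variances are thus at most $C/L+C/(\delta L^{m-1})\le C/C_1$. Together with (6), (7) and $E\sum_jq_j\le1$, this gives
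$$E\|R-d-\eta Le_z\|_1\le\left(6J\theta+CC_1^{-1/2}\right)L.$$

Now remove any excess service by shortening sets that contain an overserved job. Each unit of time removed reduces the excess by at least 1 and increases the shortfall by at most $J-1$. Hence $\Delta_x\le J\|R-d-\eta Le_z\|_1$. Since $6J^2\theta=\eta/10$, choosing $C_1$ large gives $E[\Delta_x]\le\eta L/8$.

*Step 6: Concentration.* Adding a job to $\Pi$ increases $\Delta_x$ by at most its duration, since we can leave it unserved. Deleting a job increases $\Delta_x$ by at most $J$ times its duration, since we can delete the sets containing it. So one job changes $\Delta_x$ by at most $Js_0/a$.

McDiarmid's inequality therefore applies conditionally on $|\Pi|$, and the conditional mean is Lipschitz in $|\Pi|$. The count $|\Pi|$ is Poisson with mean at most $CL$. A deviation of $\eta L/8$ thus has probability at most $Ce^{-cL}$. ∎

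Lemma 4.5 leaves a constant fraction of the batch unserved, which is far too much in heavy traffic. However, the leftover is smaller than the extra demand that the batch can accept. This lets us remove it entirely.

**Theorem 4.6 (Exact filling).** Assume the smooth setting, robust order $m$, large $k$ and high load. Let $L\ge2C_1\delta^{-1/(m-1)}$. With probability at least $1-Ce^{-cL}$, the demand $d+v$ is fillable for every demand $v$ with $\|v\|_1\le\eta L/4$. Here $v$ may involve any finite set of jobs with requested fractions in $[a,b]$.

*Proof.* Split $\Pi$ into the arrivals $\Pi_1$ and $\Pi_2$ of the two halves of the interval, with duration vectors $d_1$ and $d_2$.

The quantity $\Delta_x$ depends on $x$ only through $\lceil x/\delta\rceil$, which takes at most $1+1/\delta\le CL^{m-1}$ values. By Lemma 4.5 and a union bound, with probability at least $1-Ce^{-cL}$, both halves have leftover at most $\eta L/8$ for every $x$, including $\emptyset$. Assume this event.

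By convex combination, $d_i+v$ is fillable up to a leftover of $\eta L/8$ whenever $v$ vanishes on $\Pi_i$ and $\|v\|_1\le\eta L/2$. Any demand is the sum of one that vanishes on $\Pi_1$ and one that vanishes on $\Pi_2$. So for *every* demand $v$ with $\|v\|_1\le\eta L/2$, the demand $d+v$ is fillable up to a leftover of $\eta L/4$.

Now start with $\|v_0\|_1\le\eta L/4$, and repeatedly write
$$d+2v_{i-1}=R_i+v_i,$$
with $R_i$ fillable, $v_i\ge0$ and $\|v_i\|_1\le\eta L/4$. Then $d+v_{i-1}=\frac12R_i+\frac12(d+v_i)$. By induction,
$$d+v_0=\sum_{i=1}^n2^{-i}R_i+2^{-n}(d+v_n).$$
The last term tends to 0. On a fixed finite set of jobs, the fillable demands form a finitely generated cone, which is closed. Hence $d+v_0$ is fillable. ∎

### 4.5 Proof of the upper bound

For frame $t$, define three quantities:

- $A_t$ is the work of the short jobs that arrive in the frame.
- $\Lambda_t$ is the work that the virtual server does on long jobs during the frame.
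- $V_t$ is the remaining work of short jobs in the virtual system at the end of the frame.

**Lemma 4.7 (Packets are prompt).** If $C_2$ is large enough, then for all $y\ge0$, the probability that a given packet is unfinished $L+y$ time units after its release is at most $Ce^{-cy}$.

*Proof.* Call a frame *good* if its arrivals satisfy two conditions:

- The event of Theorem 4.6 holds.
- For every $s\le L$, the short work arriving in the first $s$ time units is at least $(1-\theta)s-\theta L$.

Goodness depends only on the frame's own arrivals. By Theorem 4.6, (5) and the maximal Chernoff bound, a frame is bad with probability at most $Ce^{-cL}$.

*Good frames have little long work.* Under SRPT, a job with remaining size above $s_0$ is served only when no job with remaining size at most $s_0$ is present. In particular, at most one long job at a time has remaining size at most $s_0$.

Measure time from the start of a good frame. Let $s$ be the supremum of the times in the frame at which a job with remaining size above $s_0$ is served, with $s=0$ if there are none. All short work arriving in $[0,s)$ is finished by time $s$. So long jobs receive at most $s-((1-\theta)s-\theta L)\le2\theta L$ work before $s$. They receive at most $s_0$ after $s$.

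The long jobs in the packet thus demand service time at most $(2\theta L+s_0)/a\le\eta L/4$. By Theorem 4.6, the packet is fillable.

*Bounding the backlog.* Any packet can be executed one job at a time. The length $M_t$ of packet $t$'s schedule therefore satisfies
$$M_t\le\frac{A_t+\Lambda_t}{1-\omega}+\zeta_t,\qquad\zeta_t=\frac{A_t+L}a\,\mathbf 1\{\text{frame }t\text{ is bad}\}.$$
The $\zeta_t$ are i.i.d. Since the virtual server has speed $\gamma$,
$$\sum_{i=s}^t(A_i+\Lambda_i)\le\gamma L(t-s+1)+V_t.$$
By Lindley's recursion, the time from the release of packet $t$ to its completion is
$$L+\sup_{s\le t}\sum_{i=s}^t(M_i-L)\le L+2V_t+Z_t,\qquad Z_t=\sup_{s\le t}\sum_{i=s}^t(\zeta_i-\varepsilon^2L).$$
It remains to show that $V_t$ and $Z_t$ have exponential tails.

Look back to the last time the virtual system had no job of remaining size at most $s_0$. This shows that $V_t$ is at most $s_0$ plus the workload of a speed-$\gamma$ M/G/1 queue fed only by short jobs. That queue has bounded sizes and, by (5), spare capacity at least $c$. So $P(V_t>y)\le Ce^{-cy}$.

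For a sufficiently small constant $\beta>0$, Cauchy–Schwarz gives
$$E[e^{\beta\zeta_t}]\le1+P(\text{bad})^{1/2}\,E\left[e^{2\beta(A_t+L)/a}\right]^{1/2}\le1+Ce^{-cL}.$$
Since $L\ge C_2\ln(1/\varepsilon)$, the right side is at most $e^{\beta\varepsilon^2L}$ when $C_2$ is large. The supermartingale maximal inequality then gives $P(Z_t>y)\le e^{-\beta y}$. ∎

In particular, the supremum in Lindley's recursion is finite, so FFS has a steady state.

*Proof of Theorem 4.2.* Let $N^{\mathrm v}$ be the number of jobs in the virtual system. We have $1-\gamma\le\omega+\varepsilon^2\le\varepsilon/2$, so
$$E[N^{\mathrm v}]=\int_0^\infty\frac{\lambda E[\min(S,r)^2]}{2r^2(\gamma-\rho^A_r)}\,dr\le N^*+2(1-\gamma)H\le N^*+2\omega H+2.\tag{8}$$

SRPT minimizes the number of jobs present on every sample path [18]. So $N^{\mathrm v}$ is dominated by the number present under processor sharing, which is geometric with parameter $\rho/\gamma\le1-\varepsilon/2$. Hence $E[(N^{\mathrm v})^2]^{1/2}\le C/\varepsilon$.

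Observe the system in steady state and call the current frame 0. Let $Q_j$ count the virtual completions in frame $-j$. Then $E[Q_j]=\lambda L$. Each of these jobs was present at the start of that frame or arrived during it, so $E[Q_j^2]^{1/2}\le C(L+1/\varepsilon)$.

A job that completes virtually in frame $-j$ has left the real system once packet $-j$ is finished. That packet was released at least $(j-1)L$ time units ago. We count frames $0$, $-1$ and $-2$ in full, and apply Lemma 4.7 and Cauchy–Schwarz to the others:
$$E[N^{FFS}]\le E[N^{\mathrm v}]+3\lambda L+C\left(L+\frac1\varepsilon\right)\sum_{j\ge3}e^{-c(j-2)L}\le E[N^{\mathrm v}]+CL.$$
The last step uses $L\ge C_2\ln(1/\varepsilon)$. By (8) and (2),
$$\Gamma^{FFS}\le2\omega H+2+CL\le C\left(G+\ln\frac1\varepsilon\right).\qquad∎$$

## 5 Continuous Needs: When Can Pooled SRPT Be Matched?

**Theorem 5.1.** In the smooth setting, let $k=\infty$ and suppose the workload has robust order $m$. As $\rho\to1$:

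1. Both $E[T^{OPT}]$ and $E[T^{FFS}]$ are $\Theta\left(E[T^{SRPT\text{-}1}]+\varepsilon^{-1/(m-1)}\right)$.
2. $E[T^{OPT}]/E[T^{SRPT\text{-}1}]\to1$ if and only if $\varepsilon^{1/(m-1)}N^*\to\infty$. In that case FFS is asymptotically optimal.
3. Let $m\ge3$ and $\alpha^*=2+1/(m-2)$. The condition in part 2 holds if $E[S^{\alpha^*}]<\infty$. It fails if $P(S>r)=\Theta(r^{-\alpha})$ with $1<\alpha\le\alpha^*$, and the ratio then diverges when $\alpha<\alpha^*$.
4. If $m=2$, the condition in part 2 always fails.

*Proof.* Write $n_0=\varepsilon^{-1/(m-1)}$. By Theorems 4.1 and 4.2, both the optimal gap and $\Gamma^{FFS}$ are $\Theta(n_0+H^{1/m})$. The bound $H\le N^*/\varepsilon$ gives
$$H^{1/m}\le(N^*)^{1/m}\,n_0^{(m-1)/m}.$$
Parts 1 and 2 follow. Part 4 follows from $N^*\le1/\varepsilon$.

For part 3, let $r_\varepsilon$ be the least $r\ge1$ with $\lambda E[S;S>r]\le\varepsilon$. Restricting the integral for $N^*$ to $r\ge r_\varepsilon$ gives $N^*\ge c/(\varepsilon r_\varepsilon)$. If $E[S^{\alpha^*}]<\infty$, then $r_\varepsilon=o(\varepsilon^{-1/(\alpha^*-1)})$. Since $1-1/(\alpha^*-1)=1/(m-1)$, we get $N^*/n_0\to\infty$.

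If $P(S>r)=\Theta(r^{-\alpha})$, then $1-\rho_r^A=\Theta(\varepsilon+r^{1-\alpha})$ for $r\ge1$. Direct integration gives the familiar SRPT rates (compare [20]):
$$N^*=\Theta\left(\varepsilon^{-(\alpha-2)/(\alpha-1)}\right)\ \text{ for }\alpha>2,\qquad N^*=O\left(\ln^2\frac1\varepsilon\right)\ \text{ for }\alpha\le2.$$
So $N^*=\Theta(n_0)$ at $\alpha=\alpha^*$, and $N^*=o(n_0)$ for $\alpha<\alpha^*$. ∎

The same integration gives $H=\Theta(N^*/\varepsilon)$ for $\alpha>2$, and $H=\Theta(\varepsilon^{-2})$ for bounded sizes. Under the hypotheses of Theorem 5.1, with $m\ge3$, the optimal gap has the following orders.

| Size distribution | Order of the optimal gap |
|---|---|
| Bounded | $\varepsilon^{-2/m}$ |
| Tail $\Theta(r^{-\alpha})$, $\alpha\ge\alpha^*$ | $\varepsilon^{-(2\alpha-3)/(m(\alpha-1))}$ |
| Tail $\Theta(r^{-\alpha})$, $1<\alpha\le\alpha^*$ | $\varepsilon^{-1/(m-1)}$ |

For example, take needs uniform on $[0.1,0.5]$ and independent Pareto durations with $\alpha=5/2$. The system can be stabilized at every load below 1, and the moment condition of [1] holds. Yet mean response time has order $\varepsilon^{-1/3}$ under SRPT-1 and order $\varepsilon^{-1/2}$ under the best MSJ policy.

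## 6 Conclusion

With smoothly distributed needs, keeping the servers full requires a pool of waiting jobs. For workloads of robust order $m$, at large $k$ and high load, we determine the cost of that pool up to constant factors and an additive logarithm. With continuous needs, the cost is polynomial in $1/\varepsilon$ and can exceed the entire SRPT-1 queue.

Several questions remain open. Our bounds do not match when $k$ is much smaller than $\ln^{m-1}(1/\varepsilon)$. The upper bound does not cover workloads that violate Definition 3.2, and neither bound covers needs arbitrarily close to zero. FrameFilling-SRPT also uses durations to run its virtual server, so a Gittins version would need a different construction. Finally, we have not optimized its constants or evaluated it at moderate load.

## Appendix A: Proof of Proposition 3.3 (Robust order)

A distribution is *$n$-mixable* if $n$ random variables with that distribution can be coupled to have a constant sum. We use three known sufficient conditions, collected in [17, Section 2.2].

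- **(M1)** A symmetric unimodal density is $n$-mixable for every $n\ge2$ (Rüschendorf and Uckelmann).
- **(M2)** A monotone density with support $[a,b]$ and mean $\mu$ is $n$-mixable if $a+\frac{b-a}n\le\mu\le b-\frac{b-a}n$ (Wang and Wang).
- **(M3)** A density on $[a,b]$ that is everywhere at least $\frac3{n(b-a)}$ is $n$-mixable (Puccetti, Wang and Wang).

**Reduction.** Since $b+ma<1<a+mb$, the points $(1-x)/m$ for $x\in[a,b]$ lie in a compact subset of $(a,b)$. Let $t_x$ be a symmetric triangular density centered at $(1-x)/m$, with a fixed width small enough that it is supported in $[a,b]$. By (M1), $\eta mt_x$ is the usage of an $(m,1-x)$-tiling of mass $\eta$.

It suffices to show that $f-\eta mt_x$ is the usage of an $(m,1)$-tiling for all small $\eta\ge0$, uniformly in $x$.

Let $p=f/\bar m$, and let $p'$ be $f-\eta mt_x$ normalized to have integral 1. For small $\eta$, the mean of $p'$ can be written as
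$$\frac\kappa m+\frac{1-\kappa}{m+1},\qquad\kappa\in(0,1).$$
Here $\kappa=\kappa_0+O(\eta)$, where $\kappa_0$ is the value for $p$.

We will write $p'=\kappa p_1+(1-\kappa)p_2$, where $p_1$ is $m$-mixable with mean $1/m$, and $p_2$ is $(m+1)$-mixable with mean $1/(m+1)$. Both couplings then have sum 1, and suitable multiples of them form the required tiling.

**Part (a).** On $[a,b]$, let
$$s(y)=\frac{4\,\mathrm{sign}(y-(a+b)/2)}{m(m+1)(b-a)^2}.$$
Then $\int s=0$ and $\int ys(y)\,dy=\frac1{m(m+1)}$. Take $p_1=p'+(1-\kappa)s$ and $p_2=p'-\kappa s$. These have the required means. For small $\eta$, both are at least $\frac3{m(b-a)}$, so (M3) applies.

**Part (b).** Here $p$ is uniform. For each positive slope parameter, let $\varphi$ be the logistic function with that slope, shifted so that $\int\varphi p=\kappa_0$. Consider the mean of $\varphi p/\kappa_0$.

As the slope tends to 0, this mean tends to $(a+b)/2<1/m$. As the slope tends to infinity, it tends to
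$$\frac{a+b}2+(1-\kappa_0)\frac{b-a}2>\frac{a+b}2+\frac{1-\kappa_0}{m(m+1)}=\frac1m.$$
By continuity, some slope makes the mean exactly $1/m$. Fix that slope. On $[a,b]$, the function $\varphi p$ is increasing and $(1-\varphi)p$ is decreasing. The values and derivatives of both are bounded away from zero.

Add to $\varphi p$ the affine function that makes its integral $\kappa$ and its first moment $\kappa/m$. Call the result $\kappa p_1$, and set $(1-\kappa)p_2=p'-\kappa p_1$. The affine correction and $p'-p$ are both $O(\eta)$ in supremum norm and in Lipschitz constant. So for small $\eta$, both $p_1$ and $p_2$ remain positive and monotone.

For $p_1$, the condition in (M2) reads $b+(m-1)a\le1\le a+(m-1)b$. For $p_2$, it reads $b+ma\le1\le a+mb$. Both hold by assumption. ∎
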